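# The Computational Cost of Conservative Surrogate Modeling Under Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate model that stochastically dominates a benchmark overestimates a whole family of its risk measures, but fitting one is a nonconvex problem. We study how many model runs a polynomial-time method needs to match the best dominating surrogate in a $K$-dimensional linear space, when it may return a surrogate outside that space.

Consider finitely many scenarios, outputs in $[0,1]$, a convex error function $e$, and a fixed additive tolerance on the expected error. If $e$ is a polynomial of degree $p$ on $[-1,1]$, then $O(K^{\lfloor p/2\rfloor}\log K)$ runs suffice under first- or second-order dominance. Assuming a standard hardness conjecture for noisy XOR equations, no exponent below $(p-1)/2$ works for all tolerances. Under the same conjecture, no finite exponent does if $e$ is not a polynomial, as with the quantile and entropic errors. The exponent is thus determined except for even $p\ge4$, where a gap of $1/2$ remains. With unlimited computing time, $O(K)$ runs always suffice.

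For least squares, optimizing within the space is NP-hard, yet a convex quadratic program followed by randomized rounding matches the global optimum in expectation. For any known input law and any output with finite variance, $O(K/\eta^2+K\log K)$ chosen runs give relative excess error $\eta$. For noisy outputs, the first term cannot be improved.

**Keywords:** uncertainty quantification, surrogate models, stochastic dominance, risk quadrangle, computational complexity

## 1 Introduction

Engineering decisions often rest on a simulation that can be run only a few times. Consider a truss whose loads and material properties form a random vector $X$ and whose mid-span displacement is $Y$. One stakeholder may care about the probability that $Y$ exceeds a limit, and another about the average of its worst values. A surrogate model $g(X)$ is safe for both if its distribution dominates that of $Y$.

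Surrogates can be made conservative by adding safety margins [2] or, for a single risk measure, by using the risk quadrangle [3, 4]. See [5] for a review. To cover families of risk measures, Jakeman, Kouri and Huerta [1] introduced regression with dominance constraints. For a linear space $V$, such as a polynomial chaos space, their problem has the form

$$\min_{g\in V}\ \mathbb E[e(Y-g(X))]\quad\text{subject to}\quad g(X)\succeq Z, \tag{1}$$

with error function $e(u)=u^2$ and benchmark $Z=Y$. They solve a smoothed version by local optimization, report convergence failures, and ask for a robust formulation. They also recommend tailoring $e$ to the stakeholder, but do so only without the dominance constraint. This leaves two questions. Can the accuracy of the global solution of (1) be reached efficiently, and for which error functions?

Classical dominance-constrained optimization [6, 7] and its transport relaxations [8] do not answer these questions. Their second-order constraint bounds risk from above and is convex, whereas the constraint in (1) bounds risk from below. Quantile mapping is optimal under certain distributional constraints when it is applied to the exact regression function [9, 10], but that function is unknown here. The closest learning result is the constrained omnipredictor of [11], which competes with the best feasible member of a model class. It treats binary outcomes and meets the constraints approximately. For nonconvex constraints, it requires a predictor that is accurate on all level sets of the competing models.

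This paper makes three contributions.

- **A classification of error functions.** For finitely many scenarios and bounded outputs, we give a semidefinite program that handles every polynomial error function. Assuming that noisy XOR is hard, its number of runs has the optimal exponent in $\dim V$ for degree two and for all odd degrees. For the other degrees, the exponent is within $1/2$ of optimal. Under the same assumption, no other error function has a finite exponent.
- **A robust replacement for the least-squares method of [1].** We show that its optimization problem is NP-hard. We then give a convex program and a simple iteration whose outputs leave $V$, satisfy the constraint exactly, and compete with the global optimum in expectation.
- **A guarantee for the true output.** Given a bound on the fourth moment of the residual, the iteration returns a surrogate that, with high probability, dominates $Y$ itself in the second order.

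Our hardness proof follows the practice of deriving lower bounds for learning from random constraint satisfaction [12, 13]. The connection between nuclear-norm relaxations and XOR thresholds is known from tensor completion [14], and randomized rounding of a regression fit appears in [15]. Here these tools are combined by keeping the dominance constraint exact and relaxing membership in $V$.

Section 2 fixes the setting and explains why the surrogate must be allowed to leave $V$. Section 3 states the classification, Section 4 treats least squares, and Section 5 concludes. The appendices contain the proofs.

## 2 Conservative Regression

### 2.1 Stochastic Dominance

We use the conventions of [1]. First-order dominance (FSD) and second-order dominance (SSD) are defined by

$$g\succeq_1 Z\iff \mathbb P(g>t)\ge\mathbb P(Z>t)\quad\forall t,$$

$$g\succeq_2 Z\iff \mathbb E(g-t)_+\ge\mathbb E(Z-t)_+\quad\forall t.$$

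FSD implies SSD. The first relation orders all monotone law-invariant risk measures. The second orders the expectations of all nondecreasing convex functions and, equivalently, the average value-at-risk (AVaR) at all levels. We write $\succeq$ when either order may be used.

Throughout, $V$ is a $K$-dimensional space of square-integrable functions of $X$ that contains the constants. We write $\|\cdot\|$ for the $L^2$ norm, $P$ for the orthogonal projection onto $V$, and $\rho=\|Y-PY\|$.

### 2.2 The Scenario Model

Statements about running time refer to the following model. The input is uniformly distributed on $N$ scenarios, for example a large Monte Carlo sample on which the surrogate will be evaluated. Functions are then vectors in $\mathbb R^N$.

The space $V$ is specified by a rational $N\times K$ matrix, and the benchmark is the empirical law of a given rational vector $b\in\mathbb R^N$. The output vector $y$ is hidden, and one *run* reveals one entry. The number of runs should depend on $K$ but not on $N$.

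Optimization within $V$ is intractable even after every scenario has been run.

**Proposition 2.1.** *Let $y$ be known, and consider minimizing $\|y-g\|^2$ over $g\in V$ with $g\succeq y$. Under FSD, approximating the minimum within a factor $N^{1-\epsilon}$ is NP-hard for every $\epsilon>0$. Under SSD, computing the minimum is NP-hard.*

The initial guess used in [1] adds the largest residual to the least-squares fit, and its squared error is at most $(N+1)\rho^2$. Under FSD, its worst-case ratio is therefore essentially the best possible in polynomial time, unless P = NP. From now on we keep $V$ as the standard of comparison but allow the surrogate to lie outside it.

## 3 Risk-Adapted Surrogates With Dominance Constraints

An *error function* is a convex function $e:\mathbb R\to\mathbb R$ with $e(0)=0$ and $e(u)>0$ for $u\ne0$. It defines the error measure $\mathcal E(u)=N^{-1}\sum_i e(u_i)$. In this section $y,b\in[0,1]^N$, one of the two orders is fixed, and

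$$\mathrm{OPT}_e=\min\{\mathcal E(y-g):\ g\in V\cap[0,1]^N,\ g\succeq b\}.$$

The constant $1$ is always feasible.

An *$\eta$-learner* is a randomized algorithm that, on every instance, returns $\hat g\in[0,1]^N$ such that

$$\hat g\succeq b\ \text{ always},\qquad \mathbb E\,\mathcal E(y-\hat g)\le \mathrm{OPT}_e+\eta .$$

It may choose its runs adaptively. The *run exponent* $\alpha(e)$ is the infimum of all $\alpha$ such that, for every $\eta>0$, some polynomial-time $\eta$-learner uses at most $C_\eta K^\alpha$ runs.

Without the time limit, $O(K/\eta^2)$ runs suffice for every $e$. Without the dominance constraint, the same number suffices and the fitting problem is convex. Both facts are standard and are recalled at the end of Appendix C. Any exponent above one is therefore a computational cost of conservatism.

### 3.1 Constructing Surrogates for Polynomial Errors

**Theorem 3.1.** *Suppose that $e$ agrees on $[-1,1]$ with a polynomial of degree $p$. For either order and every $\eta\in(0,1)$, there is a polynomial-time $\eta$-learner that uses at most*

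$$C_e\,\eta^{-3}K^{\lfloor p/2\rfloor}\log(2K)$$

*runs. It draws its runs independently and uniformly, unless $N=O(\eta^{-3})$, in which case it runs every scenario.*

The learner assigns a probability distribution of values to each scenario. Dominance is a linear constraint on these distributions. The expected error depends on the hidden outputs only through the moments of order less than $p$. We require those moments to lie in a convex set that contains the powers of every competitor, but is small enough for the error to be estimated from few runs. Sampling from the distributions, followed by a small repair, gives the surrogate.

### 3.2 Limits of Efficient Training

A *$k$-XOR sample* on $d$ variables consists of $k$ distinct uniformly random indices $i_1,\dots,i_k$, independent uniform signs $\sigma_1,\dots,\sigma_k$, and a label $\xi\in\{\pm1\}$.

- In the *null* case, $\xi$ is an independent uniform sign.
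- In the *planted* case, all samples share a uniformly random $s\in\{\pm1\}^d$, and $\xi$ equals $\prod_j\sigma_js_{i_j}$, flipped independently with probability $1/4$.

**Noisy XOR hypothesis.** *For every $k\ge3$ and $c<k/2$, no randomized polynomial-time algorithm that is given $\lceil d^c\rceil$ samples distinguishes the two cases with an advantage bounded away from zero as $d\to\infty$.*

This is a standard conjecture in the line of [13, 16]. It is unproved, but is supported by lower bounds for statistical and sum-of-squares algorithms [17, 18].

**Theorem 3.2.** *Assume the noisy XOR hypothesis. Let $k\ge3$, and suppose that $e$ does not agree on $[-1,1]$ with a polynomial of degree at most $k$. Then there is $\eta>0$ such that, for either order, no polynomial-time $\eta$-learner uses $O(K^\alpha)$ runs with $\alpha<k/2$. This holds even if the benchmark is promised to be the exact law of $y$.*

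The two theorems give the classification.

**Corollary 3.3.** *Assume the noisy XOR hypothesis. For either order, $\alpha(e)$ is finite if and only if $e$ is a polynomial on $[-1,1]$. If that polynomial has degree $p$, then*

$$\max\{1,(p-1)/2\}\le\alpha(e)\le\lfloor p/2\rfloor .$$

Table 1: Run exponents. Lower bounds above one assume the noisy XOR hypothesis.

| Error function on $[-1,1]$ | $\alpha(e)$ |
|---|---|
| Least squares | $1$ |
| Polynomial of odd degree $p$ | $(p-1)/2$ |
| Polynomial of even degree $p\ge4$ | between $(p-1)/2$ and $p/2$ |
| Quantile error, at any level | $\infty$ |
| Entropic error $\exp(u)-u-1$ | $\infty$ |

Of the three risk quadrangles listed in [1], only the one that leads to least squares has a finite exponent. Asymmetry alone is not the obstacle. The Taylor polynomials of the entropic error are convex on $[-1,1]$, and those of degrees $3,5,7,\dots$ have exponents $1,2,3,\dots$.

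An infinite exponent means that no single power of $K$ works for all tolerances. The tolerance supplied by Theorem 3.2 depends on $e$ and $k$ and may be small.

## 4 Least-Squares Surrogates With Dominance Constraints

An additive tolerance says little about a very accurate surrogate. For least squares we obtain relative bounds, with no boundedness assumption. In this section, $\mathrm{OPT}$ is the infimum of $\|Y-g\|^2$ over feasible $g\in V$. For a given benchmark, the data enter only through an unconstrained fit $v_0\in V$, and we set $a=\|v_0-PY\|$.

### 4.1 A Convex Formulation

In the scenario model, let $S_k(v)$ be the sum of the $k$ largest entries of $v$. Consider

$$\begin{aligned}\min_{v\in V,\ q\in\mathbb R^N}\quad&\|q\|^2-2\langle v_0,v\rangle+\|v_0\|^2\\ \text{subject to}\quad& q_1\ge\dots\ge q_N,\qquad q\succeq b,\\ &S_k(v)\le q_1+\dots+q_k\quad(k\le N),\ \text{with equality at }k=N.\end{aligned} \tag{2}$$

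Because $q$ is sorted, the constraint $q\succeq b$ is linear for either order. The constraint on $v$ has the convex direction studied in [6], and the usual linear representation of $S_k$ makes (2) a convex quadratic program with $O(N^2)$ variables.

By the theorems of Hardy–Littlewood–Pólya and Birkhoff [19], $v$ is a convex combination of permutations of $q$, and such a combination can be computed in polynomial time. Let $\hat g$ be one of these permutations, drawn according to the weights.

**Proposition 4.1.** *The surrogate $\hat g$ always dominates $b$, and*

$$\mathbb E\|y-\hat g\|^2\le\rho^2+\big(\sqrt{\mathrm{OPT}-\rho^2}+2a\big)^2 .$$

*In particular, if $v_0=Py$, then its expected squared error is at most $\mathrm{OPT}$.*

### 4.2 Surrogates for General Input Laws

Now let $X$ have any known law, and let $Y\in L^2$, possibly with noise. We treat expectations of known functions of $X$ as exact, since they require no runs.

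Let $\mathcal C$ be any nonempty set of square-integrable functions of $X$ that admits a nearest-point map $\Pi$. It need not be convex, and its elements are the feasible surrogates.

For a dominance constraint with a nonatomic input and $Z\in L^2$, the map $\Pi$ is explicit. Write $h=q_h(U)$, where $q_h$ is the quantile function of $h$ and $U$ is a uniformly distributed function of $X$. Then

$$\Pi h=\max\{q_h,q_Z\}(U)\ \ \text{for FSD},\qquad \Pi h=h+\big(\mathrm{iso}[q_Z-q_h]\big)_+(U)\ \ \text{for SSD},$$

where iso denotes isotonic regression. Both formulas use $\|g-h\|\ge\|q_g-q_h\|$. The second also uses Moreau's decomposition for the cone of nonnegative nondecreasing functions (cf. [20]).

Fix an integer $n\ge5$, and set $T=n^2$, $\gamma_t=n/(T+t)$ and $s_0=0$. For $t=1,\dots,T$, compute

$$g_t=\Pi(v_0-\gamma_ts_{t-1}),\qquad s_t=s_{t-1}+g_t-Pg_t. \tag{3}$$

Return $\hat g=g_t$ for a uniformly random $t$.

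The first iterate is ordinary quantile mapping. When $a=0$, the triangle inequality bounds its squared error by $2\,\mathrm{OPT}$. Later iterates cancel the components of earlier ones that lie outside $V$, since only those components can correlate with the unknown residual. The scheme is a conditional-gradient method with averaging (cf. [21]).

**Theorem 4.2.** *Every iterate lies in $\mathcal C$, and for every $g\in\mathcal C$,*

$$\frac1T\sum_{t=1}^T\|Y-g_t\|^2\le\Big(1+\frac4n\Big)\big(\rho^2+\|g-PY\|^2\big)+\frac{3n}2\|g-Pg\|^2+3na^2. \tag{4}$$

*There is a weighted least-squares fit $v_0$ from $\lceil 8K\max\{n^2,\log 2K\}\rceil$ chosen runs, independent of $\mathcal C$, for which*

$$\mathbb E\|Y-\hat g\|^2\le(1+7/n)\,\mathrm{OPT}.$$

*If $X$ is nonatomic and $\mathcal C$ contains every function with the law of $Y$, then also $\mathbb E\|Y-\hat g\|^2\le3n\rho^2$.*

The last bound holds even when (1) is infeasible. This happens in the log-normal example of [1], because the moments of a polynomial in Gaussian variables grow too slowly to dominate those of a log-normal variable.

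Unconstrained least squares needs only $O(K/\eta)$ runs for relative excess error $\eta$ [22]. Under a dominance constraint, the dependence $K/\eta^2$ is necessary.

**Proposition 4.3.** *Let $K$ be even and $M\ge K$. There are a $K$-dimensional space and a family of noisy models, all with the same output law, with the following property. For either order, every algorithm that makes $M$ adaptive runs and always returns $\hat g\succeq Y$ satisfies, on some model in the family,*

$$\mathbb E\|Y-\hat g\|^2\ge\Big(1+\tfrac1{32}\sqrt{K/M}\Big)\mathrm{OPT}.$$

### 4.3 Dominating the True Output

When the law of $Y$ is unknown, finitely many runs cannot certify dominance without some control of the tails [23]. Fix $v_0$, and suppose that a bound $\sigma\ge\|Y-v_0\|_{L^4}$ is known. We build $\mathcal C$ from a control-variate estimate, as in [24], and a median of means.

Take $\lceil8\log(1/\delta)\rceil$ blocks of $m$ new Monte Carlo runs. In each block, compute

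$$\mathbb E(v_0-t)_++\frac1m\sum_{i=1}^m\big[(Y_i-t)_+-(v_0(X_i)-t)_+\big],$$

and let $\hat S(t)$ be the median over the blocks. For $\beta\in(0,1]$, define

$$L_g(\beta)=\beta\,\mathrm{AVaR}_{1-\beta}[g]=\inf_t\{\beta t+\mathbb E(g-t)_+\},$$

$$\bar L(\beta)=\min\Big\{\inf_t\{\beta t+\hat S(t)\}+\frac{16\sigma}{\sqrt m},\ \ L_{v_0}(\beta)+\sigma\beta^{3/4}\Big\}.$$

**Corollary 4.4.** *Let $X$ be nonatomic, and run (3) with $\mathcal C=\{g:L_g\ge\bar L\}$. With probability at least $1-\delta$, every iterate satisfies $g_t\succeq_2Y$, and*

$$\frac1T\sum_{t=1}^T\|Y-g_t\|^2\le\Big(1+\frac6n\Big)\inf_{g\in V,\ g\succeq_2Y}\|Y-g\|^2+3na^2+116\,n\sigma^2m^{-1/3}.$$

Since $a\le\sigma$, both additional terms scale with the residual bound rather than with the variance of $Y$.

## 5 Conclusions

For finitely many scenarios and bounded outputs, and under the noisy XOR hypothesis, the cost of training a dominating surrogate is governed by the degree of the error function. Each increase of the degree by two costs about one more power of the dimension, and non-polynomial errors have no finite run exponent.

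Least squares lies at the bottom of this scale. Its constrained problem is NP-hard within the model space, but a convex program matches the optimum in expectation once the surrogate may leave that space.

We have not closed the gap of $1/2$ for even degrees $p\ge4$. Corollary 4.4 covers only SSD and needs a moment bound. The lower bounds concern worst-case spaces, so particular polynomial chaos spaces may be easier. The algorithms have not been tested numerically.

## Appendix A Proof of Proposition 2.1

By Schaefer's theorem [25], the following problem is NP-complete. Given quadruples of indices in $\{1,\dots,d\}$, decide whether some $x\in\{\pm1\}^d$ sums to zero on every quadruple. We may assume that $d$ is even.

Let $W\subset\mathbb R^d$ be the space of real solutions, and let $s\in\{\pm1\}^d$ have zero sum. Using $N-2d$ padding coordinates, set

$$V=\{c\mathbf 1+(x,-x,0):c\in\mathbb R,\ x\in W\},\qquad y=(s,s,0).$$

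Then $y\perp V$, so $N\|y-g\|^2=2d+Nc^2+2|x|_2^2$ for $g\in V$.

*FSD.* A sign solution gives the permutation $(x,-x,0)$ of $y$, with value $4d$.

Conversely, suppose that $g\succeq_1y$ and $c<1/2$. All entries are at least $-1$, so $|x_i|\le1+c$. At least $d$ entries are at least $1$. No padding entry qualifies, and at most one entry of each pair $c\pm x_i$ does. Hence $|x_i|\ge1-c$ for all $i$. On each quadruple, the signs of $x$ therefore sum to an even integer of modulus at most $4c<2$, so they form a sign solution.

Without a sign solution, the value is thus at least $N/4$. Taking $N>(16d)^{1/\epsilon}$ proves the claim.

*SSD.* Take $N=2d$. Comparing the sums of the $d$ largest entries gives $dc+|x|_1\ge d$. By Cauchy–Schwarz, the value is at least

$$2d+2d\big(c^2+(1-c)_+^2\big)\ge3d.$$

Equality forces $c=1/2$ and $|x_i|=1/2$ for all $i$, so $2x$ is a sign solution. Conversely, every sign solution gives a feasible point of this form. The minimum therefore equals $3d$ exactly when a sign solution exists. □

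## Appendix B Proof of Theorem 3.1

Fix an integer $n\ge2$. We obtain excess error $C/n$, where $C$ denotes constants that depend only on $e$. Choosing $n$ of order $1/\eta$ then proves the theorem.

If $N<n^3$, run every scenario and minimize $\mathcal E(y-g)$ over all dominating $g\in[0,1]^N$. Since $e$ is convex, arranging $g$ in the same order as $y$ does not increase the error. For that order the constraints are linear, so the problem is convex. From now on, assume $N\ge n^3$.

**Estimation.** For $y,z\in[0,1]$, write

$$e(y-z)=\sum_{j<p}c_j(y)z^j+c_pz^p .$$

The coefficient $c_p$ does not depend on $y$.

Let $W$ be the span of all products of $\lfloor p/2\rfloor$ elements of $V$, and let $D=\dim W\le K^{\lfloor p/2\rfloor}$. Let $\psi_i\in\mathbb R^D$ hold the values of an orthonormal basis of $W$ at scenario $i$, so that $N^{-1}\sum_i\psi_i\psi_i^\top=I$. By Markov's inequality, the set $G=\{i:|\psi_i|^2\le nD\}$ omits at most $N/n$ scenarios. Define

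$$A_j=\frac1N\sum_{i=1}^N\mathbf 1_G(i)\,c_j(y_i)\,\psi_i\psi_i^\top .$$

Let $\hat A_j$ be the corresponding average over $M=\lceil n^3D\log2D\rceil$ uniform runs. Each summand has operator norm at most $CnD$ and second moment at most $CnD\,I$. The matrix Bernstein inequality [26] gives

$$\mathbb E\|\hat A_j-A_j\|_{\rm op}\le C\sqrt{\frac{nD\log2D}{M}}+C\,\frac{nD\log 2D}{M}\le\frac Cn. \tag{5}$$

**The semidefinite program.** The variables are probability vectors $\pi_1,\dots,\pi_N$ on the grid $\{0,1/n,\dots,1\}$ and $D\times D$ matrices $B_0,\dots,B_{p-1}$. Let $\bar\pi=N^{-1}\sum_i\pi_i$, and let $\|\cdot\|_*$ be the nuclear norm. Minimize

$$\hat F=\sum_{j<p}\operatorname{tr}(\hat A_jB_j)+c_p\sum_z\bar\pi_zz^p$$

subject to

$$\bar\pi\succeq b,\qquad\|B_j\|_*\le1,\qquad\Big|\sum_z\pi_{iz}z^j-\psi_i^\top B_j\psi_i\Big|\le\frac pn\quad\forall i,j.$$

It suffices to impose dominance at grid thresholds. Indeed, between grid points the tail probability of $\bar\pi$ is constant and its expected excess is affine, while those of $b$ are nonincreasing and convex, respectively.

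Let $F(\pi)=N^{-1}\sum_{i,z}\pi_{iz}e(y_i-z)$. The moment constraints, the bound on the size of the complement of $G$, and the duality of the two matrix norms show that every feasible point satisfies

$$|\hat F-F(\pi)|\le\sum_{j<p}\|\hat A_j-A_j\|_{\rm op}+\frac Cn. \tag{6}$$

Let $g^\star$ attain $\mathrm{OPT}_e$. Since $p-1\le2\lfloor p/2\rfloor$ and $1\in V$, each power $(g^\star)^j$ with $j<p$ is a product of two elements of $W$ of norm at most one. Let $B_j^\star$ be the outer product of their coefficient vectors. Let $\pi_i^\star$ be the point mass at $g_i^\star$ rounded up to the grid. This point is feasible, and $F(\pi^\star)\le\mathrm{OPT}_e+C/n$. By (5) and (6), the minimizer $\pi$ satisfies

$$\mathbb EF(\pi)\le\mathrm{OPT}_e+C/n.$$

**Rounding.** Draw $g_i\sim\pi_i$ independently. The expected error of $g$ is $F(\pi)$. Let $N_t=\#\{i:g_i>t\}$ and

$$\Delta=\max_t(\mathbb EN_t-N_t)_+,$$

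where $t$ ranges over the $n$ grid points below $1$ and expectations are conditional on $\pi$. Each $N_t$ has variance at most $N/4$, so $\mathbb E\Delta\le\sqrt{nN}/2$.

Raise the $\lceil\Delta\rceil$ smallest entries of $g$ to $1$. Each count becomes $\min\{N,N_t+\lceil\Delta\rceil\}\ge\mathbb EN_t$. The result $\hat g$ therefore satisfies $\hat g\succeq_1\bar\pi\succeq b$. The expected cost of this repair is at most $C(\sqrt{nN}+1)/N\le C/n$.

The feasible set is bounded, so the program can be solved up to exponentially small error in polynomial time [27]. Raising one further smallest entry absorbs any violation of the dominance inequalities of size at most $1/(nN)$. Dominance therefore remains exact. □

## Appendix C Proofs of Theorem 3.2 and Corollary 3.3

Let $\bar e=\max_{[-1,1]}e$, and let $J$ have the binomial law with parameters $k$ and $1/2$.

**Lemma C.1.** *Suppose that $e$ is not a polynomial of degree at most $k$ on $[-1,1]$. Then there are rational numbers $H,\delta>0$ and $y^\circ\in[0,1]$, with $H+k\delta\le1$, such that*

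$$\zeta:=\mathbb E\big[(-1)^J\phi(H+\delta J)\big]\ne0,\qquad\text{where }\phi(z)=e(y^\circ-z)-e(-z).$$

*Proof.* Let $Q(u)=\sum_j(-1)^j\binom kj e(u-j\delta)$, so that $2^k\zeta=Q(y^\circ-H)-Q(-H)$.

Suppose that $\zeta$ vanishes for all admissible real parameters, and fix $\delta<1/k$. Then $Q$ is constant on each interval $[-H,1-H]$ with $0<H\le1-k\delta$. These intervals all contain $0$, so $Q$ is constant on $[k\delta-1,1)$.

Hence all differences of $e$ of order $k+1$ and step $\delta$ vanish inside $(-1,1)$. This holds for every small $\delta$, so the mollifications of $e$ are polynomials of degree at most $k$ on compact subintervals. The same is then true of $e$, a contradiction. By continuity, the parameters can be taken rational. □

**The instance.** Given $\alpha<k/2$, choose $c$ with $\max\{\alpha,1\}<c<k/2$, and take $N=\lceil d^c\rceil$ XOR samples. Let $\theta\in(0,1/4]$ and $\tau\in(0,1]$ be rational constants, fixed below. Put $\theta'=(1+\tau)\theta$ and $\omega=-\operatorname{sign}\zeta$.

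Each sample becomes one scenario, with the following data.

- Its feature vector is $x=\sum_j\sigma_j\mathbf e_{i_j}\in\mathbb R^d$, where $\mathbf e_i$ are the coordinate vectors.
- It has an independent flag $f$, equal to $1$ or $2$ with probability $\theta'$ each, and to $0$ otherwise.
- Its output is $H+\delta J'$ with probability $\theta$, where $J'$ is an independent copy of $J$. The output is $y^\circ$ with probability $\theta(1+\omega\xi)$, and $0$ otherwise.

Let $V$ be spanned by $1$, $\mathbf 1_{f=1}$, $\mathbf 1_{f=2}$ and the coordinates of $x\mathbf 1_{f=1}$. Then $K\le d+3$, so a learner with $O(K^\alpha)$ runs makes at most $M=o(N)$ runs. Let $b$ be the sorted output vector.

For a single scenario with output $Y$,

$$\mathbb E[e(Y-z)\mid x,\xi,f]=\Lambda(z)+\theta\omega\xi\,\phi(z), \tag{7}$$

where

$$\Lambda(z)=(1-2\theta)e(-z)+\theta e(y^\circ-z)+\theta\,\mathbb Ee(H+\delta J-z).$$

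On $[H,1]$, the slope of $z\mapsto e(-z)$ is at least $e(-H)/H>0$. Since $e$ is Lipschitz on $[-1,1]$, we can fix $\theta$ so small that $\Lambda$ is strictly increasing on $[H,1]$.

Let $z_0\le H$ minimize $\Lambda$ on $[0,1]$. The function $\Lambda^\uparrow(z)=\Lambda(\max\{z,z_0\})$ is convex and nondecreasing, and $\Lambda^\uparrow\le\Lambda$ on $[0,1]$. In both the null and planted cases $\mathbb E\xi=0$, so

$$\Lambda_0:=\mathbb E\Lambda^\uparrow(Y)=(1-2\theta)\Lambda(z_0)+\theta\Lambda^\uparrow(y^\circ)+\theta\,\mathbb E\Lambda(H+\delta J). \tag{8}$$

Set $\Gamma=\theta^2|\zeta|/2$ and $\eta=\Gamma/4$. Fix $\tau$ so that $2\tau\theta\bar e\le\Gamma/4$.

**The null case.** The outputs are independent of the features and flags. Condition on the features, the flags, $b$, the learner's random choices, and the results of its runs. The remaining outputs are then in uniformly random order. Their empirical law is within $M/N$ of that of $y$ in total variation.

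Writing $\Lambda_N(z)=N^{-1}\sum_le(y_l-z)$, we obtain

$$\mathbb E\,\mathcal E(y-\hat g)\ge\mathbb E\,\frac1N\sum_i\Lambda_N(\hat g_i)-\frac{2\bar eM}N. \tag{9}$$

The outputs take finitely many values, so $\mathbb E\sup_{[0,1]}|\Lambda_N-\Lambda|\to0$. Under either order $\hat g\succeq_2y$, and therefore

$$\sum_i\Lambda(\hat g_i)\ge\sum_i\Lambda^\uparrow(\hat g_i)\ge\sum_i\Lambda^\uparrow(y_i).$$

Thus $\mathbb E\,\mathcal E(y-\hat g)\ge\Lambda_0-o(1)$.

**The planted case.** The variable $J=(k-s^\top x)/2$ is binomial, and $\mathbb E[\xi\mid J]=(-1)^J/2$. Define $g^\star\in V\cap[0,1]^N$ by

$$g^\star=\begin{cases}z_0&\text{if }f=0,\\ H+\delta J&\text{if }f=1,\\ \max\{y^\circ,z_0\}&\text{if }f=2.\end{cases}$$

Since $\theta'>\theta$, the following two statements hold with probability tending to one. For each $j$, the scenarios with $f=1$ and $J=j$ outnumber the outputs generated as $H+\delta j$. The scenarios with $f=2$ outnumber the outputs generated as $y^\circ$. All other outputs are zero, so on this event $g^\star\succeq_1y$.

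The quantity $\mathbb E\Lambda(g^\star)$ is the right side of (8) with the mixture weight $\theta$ replaced by $\theta'$. By (7),

$$\mathbb E\,\mathcal E(y-g^\star)=\mathbb E\Lambda(g^\star)-\theta\theta'|\zeta|/2\le\Lambda_0+2\tau\theta\bar e-\Gamma .$$

An $\eta$-learner therefore has $\mathbb E\,\mathcal E(y-\hat g)\le\Lambda_0-\Gamma/2+o(1)$.

**The distinguisher.** Build the instance, run the learner, and accept with probability $\mathcal E(y-\hat g)/\bar e$. A fixed finite table of values of $e$ computes this probability to within $\Gamma/(10\bar e)$. The advantage is bounded away from zero, which contradicts the hypothesis. This proves Theorem 3.2. □

**Proof of Corollary 3.3.** A polynomial error function has degree $p\ge2$, and Theorem 3.1 gives the upper bound. For $p\ge4$, apply Theorem 3.2 with $k=p-1$. If $e$ is not a polynomial, apply it with arbitrarily large $k$.

It remains to show that $\alpha(e)\ge1$. Take $V=\mathbb R^N$, let $y$ be uniform on $\{0,1\}^N$, and let $b$ be $y$ sorted. Then $\mathrm{OPT}_e=0$. If $M=o(N)$, then (9) bounds the expected error below by

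$$\min_{z\in[0,1]}\tfrac12\big(e(-z)+e(1-z)\big)-o(1),$$

and this minimum is positive. □

**Remark C.2 (Unlimited computing time).** Restricted to $M$ uniform runs, the competitors lie in a subspace of $\mathbb R^M$ of dimension at most $K$ and have Euclidean norm at most $\sqrt M$. Their Rademacher average is therefore at most $\sqrt{K/M}$. By symmetrization and contraction, minimizing the sampled error over all feasible $g\in V\cap[0,1]^N$ has expected excess error $O(\sqrt{K/M})$. This holds with or without the dominance constraint.

## Appendix D Proofs for Section 4

**Proof of Proposition 4.1.** Dominance is invariant under permutations, so $\hat g\succeq b$. Since $\mathbb E\hat g=v$ and $\|\hat g\|=\|q\|$, the objective of (2) equals $\mathbb E\|\hat g-v_0\|^2$.

Let $g^\star$ attain $\mathrm{OPT}$. Together with its sorted copy, it is feasible in (2). Hence

$$\big(\mathbb E\|\hat g-Py\|^2\big)^{1/2}\le\|g^\star-v_0\|+a\le\sqrt{\mathrm{OPT}-\rho^2}+2a.$$

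Finally, $\mathbb E\hat g\in V$ is orthogonal to $y-Py$, so $\mathbb E\|y-\hat g\|^2=\rho^2+\mathbb E\|\hat g-Py\|^2$. □

**Proof of Theorem 4.2.** Write $d_t=g_t-Pg_t$, $d=g-Pg$ and $B^2=\|g-v_0\|^2+n\|d\|^2$. Since $g_t$ is a nearest point and $s_{t-1}\perp V$,

$$\|g_t-v_0\|^2+2\gamma_t\langle s_{t-1},d_t\rangle\le\|g-v_0\|^2+2\gamma_t\langle s_{t-1},d\rangle .$$

We also have

$$\gamma_t\|s_t\|^2-\gamma_{t-1}\|s_{t-1}\|^2=2\gamma_t\langle s_{t-1},d_t\rangle+\gamma_t\|d_t\|^2-(\gamma_{t-1}-\gamma_t)\|s_{t-1}\|^2,$$

$$2\gamma_t\langle s_{t-1},d\rangle-(\gamma_{t-1}-\gamma_t)\|s_{t-1}\|^2\le\frac{\gamma_t^2}{\gamma_{t-1}-\gamma_t}\|d\|^2\le n\|d\|^2,$$

and $\gamma_t\|d_t\|^2\le\|g_t-v_0\|^2/n$. Combining these relations gives

$$(1-1/n)\|g_t-v_0\|^2+\gamma_t\|s_t\|^2-\gamma_{t-1}\|s_{t-1}\|^2\le B^2 .$$

Set $A^2=T^{-1}\sum_t\|g_t-v_0\|^2$ and $S=\|s_T\|/T$. Averaging over $t$ yields $(1-1/n)A^2+nS^2/2\le B^2$. Since $Y-PY\perp V$,

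$$\begin{aligned}\frac1T\sum_t\|Y-g_t\|^2&=\rho^2+\frac1T\sum_t\|g_t-PY\|^2-\frac2T\langle Y-PY,s_T\rangle\\ &\le\rho^2+(A+a)^2+2\rho S\\ &\le\Big(1+\frac2n\Big)\rho^2+\Big(1+\frac1n\Big)A^2+\frac n2S^2+(n+1)a^2\\ &\le\Big(1+\frac2n\Big)\rho^2+\frac{n+1}{n-1}B^2+(n+1)a^2 .\end{aligned}$$

Now insert $\|g-v_0\|^2\le(1+1/n)\|g-PY\|^2+(n+1)a^2$. For $n\ge5$,

$$\frac{n+1}{n-1}\le\frac32,\qquad\frac{(n+1)^2}{n(n-1)}\le1+\frac4n,\qquad\frac52(n+1)\le3n.$$

This proves (4).

For $v_0$ we use the conditioned weighted least-squares method of [28, 29]. Let $\psi(x)\in\mathbb R^K$ hold the values of an orthonormal basis of $V$, and let $\kappa=|\psi|^2/K$. Draw $M$ inputs with density $\kappa$ relative to the law of $X$, and give them weights $1/\kappa$.

The matrix Chernoff inequality [26] shows that the weighted Gram matrix is at least $I/2$, except with probability at most $K\exp(-M/(8K))\le1/2$. Redraw the inputs until this holds, and only then run the model.

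Before conditioning, the vector

$$\frac1M\sum_i\frac{(Y_i-PY(X_i))\,\psi(X_i)}{\kappa(X_i)}$$

has mean zero and expected squared norm $K\rho^2/M$. Conditioning costs a factor of at most $2$, and inverting the Gram matrix costs a factor of at most $4$. Thus $\mathbb Ea^2\le8K\rho^2/M\le\rho^2/n^2$.

For $g\in V\cap\mathcal C$, we have $\rho^2+\|g-PY\|^2=\|Y-g\|^2$, so (4) gives the factor $1+7/n$.

For the last claim, let $g$ have the law of $Y$ and be comonotone with $PY$. Then $\|g-Pg\|\le\|g-PY\|\le\rho$, and (4) gives the bound $(2+11/n+3n/2)\rho^2\le3n\rho^2$. □

**Proof of Proposition 4.3.** Let $X$ be uniform on $[0,1]$, and let $V$ consist of the functions that are constant on each of $K$ equal cells. Pair the cells, and let $G$ contain one uniformly chosen cell from each pair.

Put $\tau=\sqrt{K/M}/8$. Let $Y\in\{0,1\}$ have conditional mean $f=1/2+\tau$ on $G$ and $f=1/2-\tau$ elsewhere. Then $\mathbb P(Y=1)=1/2$ for every $G$.

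Let $g^\star\in V$ equal $1$ on $G$ and $f$ elsewhere. It satisfies $g^\star\succeq_1Y$, $\|g^\star-f\|^2=(1/2-\tau)^2/2$ and $\|Y-g^\star\|^2\le1/2$.

If $\hat g\succeq_2Y$, then $\int_A\hat g\ge1/2$, where $A$ is a set of measure $1/2$ on which $\hat g$ is largest. Also $\int_Af=1/4+\tau/2-\tau|A\triangle G|$. By Cauchy–Schwarz,

$$\|\hat g-f\|^2\ge2\Big(\frac14-\frac\tau2+\tau|A\triangle G|\Big)^2\ge\|g^\star-f\|^2+\frac\tau2|A\triangle G|.$$

We now apply Assouad's argument. If the choice in one pair is switched, the relative entropy between the two laws of the observations is at most $16\tau^2$ times the expected number of runs in that pair. By the Pinsker and Jensen inequalities, the total variation distance, averaged over the pairs and over $G$, is at most $4\tau\sqrt{M/K}=1/2$.

Hence $\mathbb E|A\triangle G|\ge1/4$. For some $G$, the expected excess error over $g^\star$ is therefore at least $\tau/8=\sqrt{K/M}/64$. Since $\mathrm{OPT}\le\|Y-g^\star\|^2\le1/2$, the claim follows. □

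**Proof of Corollary 4.4.** The set $\mathcal C$ corresponds to a closed convex set of quantile functions. It is nonempty, because the constraint is met by adding $\tfrac34\sigma(1-u)^{-1/4}$ to $q_{v_0}(u)$. Nearest points therefore exist.

Let $r=Y-v_0$, and let $U'$ be an independent uniform variable. Then

$$(Y-t)_+-(v_0-t)_+=\mathbb E_{U'}\big[r\,\mathbf 1\{v_0+U'r>t\}\big].$$

Apply Jensen's inequality and symmetrization. Then sort the values $v_0(X_i)+U_i'r_i$ and apply Doob's $L^2$ inequality. This shows that the expected supremum over $t$ of the error of one block is at most $4\sigma/\sqrt m$.

Let $w=16\sigma/\sqrt m$. Each block has uniform error at most $w$ with probability at least $3/4$. By Hoeffding's inequality, so does $\hat S$, with probability at least $1-\delta$. Hölder's inequality gives $|L_Y(\beta)-L_{v_0}(\beta)|\le\sigma\beta^{3/4}$. On this event,

$$L_Y(\beta)\le\bar L(\beta)\le L_Y(\beta)+2\min\{w,\sigma\beta^{3/4}\}.$$

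The left inequality shows that every element of $\mathcal C$ dominates $Y$.

Let $g^\star=q_{g^\star}(U)\in V$ satisfy $g^\star\succeq_2Y$. Define

$$g=g^\star+z(1-U),\qquad z(\beta)=\tfrac32\sigma\beta^{-1/4}\,\mathbf 1\{\beta\le(w/\sigma)^{4/3}\}.$$

The two summands are comonotone, so $L_g(\beta)=L_{g^\star}(\beta)+2\min\{w,\sigma\beta^{3/4}\}$. Hence $g\in\mathcal C$. Moreover,

$$\|g-Pg\|^2\le\|g-g^\star\|^2\le\tfrac92\sigma^2(w/\sigma)^{2/3}\le29\sigma^2m^{-1/3}.$$

Insert $\|g-PY\|^2\le(1+1/n)\|g^\star-PY\|^2+(n+1)\|g-g^\star\|^2$ into (4). For $n\ge5$, the resulting bound is at most

$$(1+6/n)\|Y-g^\star\|^2+4n\|g-g^\star\|^2+3na^2.$$

Taking the infimum over $g^\star$ completes the proof. □
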